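# A short proof of the convergence rates of Riemannian Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber and Sra state two rates for Riemannian Frank-Wolfe (RFW) with a smooth, geodesically convex objective on a compact, geodesically convex subset of a Hadamard manifold. The rate is $O(1/k)$ in general. For a suitable step size, it is linear when the objective is strongly geodesically convex and the minimizer is interior. We derive both rates from one inequality, obtained by prolonging a geodesic past the minimizer. The proof uses no transport of tangent vectors and no Polyak-Łojasiewicz inequality. We also show that the log-linear oracle on positive definite intervals has no closed-form solution in the sense of Liouville, already for $2\times2$ matrices. On such intervals the Euclidean oracle, which does have a closed form, suffices for an $O(1/k)$ rate on smooth, geodesically convex objectives.

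## 1 Introduction

The subject of this note is the problem

$$\min_{x\in\mathcal X\subseteq\mathcal M}\ \phi(x),\tag{1.1}$$

in which $\mathcal X$ is a compact, geodesically convex (*g-convex*) subset of a Riemannian manifold and $\phi$ is smooth and g-convex. Weber and Sra [2017] introduced RFW for (1.1), working on Hadamard manifolds. Their convergence result has two parts: a sublinear rate (Theorem 3.4 there) and a linear rate (Theorem 3.5 there).

They treat the two parts separately. For the linear rate, they move the steepest descent direction from the iterate to the minimizer, bound the oracle's value by the norm of the gradient, and apply the Polyak-Łojasiewicz (PL) inequality. We replace these three steps by a computation along a single geodesic.

**Summary of results.**

- Under the assumptions of Section 2, Theorem 3.1 gives the sublinear rate and, for a strongly g-convex objective with an interior minimizer, the linear rate. The step sizes are the original ones, and no auxiliary lemma is needed. The proof also closes a gap, since the gradient bound in the original argument can fail in negative curvature (Remark 3.2).
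- Weber and Sra also state that their log-linear oracle on positive definite intervals has a closed-form solution. This statement cannot be given a simpler proof, because it is false. On a family of $2\times2$ instances, their formula is not optimal and no Liouvillian formula is optimal (Theorem 4.1).
- As a substitute, Theorem 4.2 gives an $O(1/k)$ rate for smooth g-convex objectives on these intervals, using the closed-form Euclidean oracle. The constant depends on the ratio of the endpoints.

The simplification concerns the linear rate and the joint treatment of the two rates. For the $O(1/k)$ rate alone, our proof reduces to the classical few-line argument, and we do not claim to have shortened that argument. Section 3 does not depend on Section 4.

**Related work.** The sublinear analysis goes back to Frank and Wolfe [1956]; see Jaggi [2013] for its modern form and Freund and Grigas [2016] for the summation weights used below. Riemannian versions also appear in Hu et al. [2023] and Chen and Fukuda [2024]. Scieur et al. [2026] prove linear rates in a different regime, that of strongly convex constraint sets.

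The Euclidean linear rate for interior minimizers is due to Guélat and Marcotte [1986]. The work closest to ours is Lacoste-Julien and Jaggi [2013], and the idea of testing the oracle on the ray through the minimizer is theirs. Their proof is Euclidean. It defines an auxiliary strong convexity constant, bounds it in a separate lemma, and treats clipped steps as a separate case. We carry the ray to manifolds and estimate along it directly, which yields both rates and the admissibility of the step size at once.

The oracle formula is quoted in later work, including Weber and Sra [2019] and Ren et al. [2026]. Our use of a theorem of Rosenlicht [1969] to exclude closed forms follows the treatment of the Lambert $W$ function by Bronstein et al. [2008].

## 2 Background

Let $\mathcal M$ be a complete Riemannian manifold with distance $d$, and let $\mathcal X\subseteq\mathcal M$ be compact. We assume that any $x,z\in\mathcal X$ are joined by exactly one geodesic $\gamma_{xz}:[0,1]\to\mathcal X$, and that this geodesic is minimizing. Its initial velocity is written $\operatorname{Exp}_x^{-1}(z)$. Every g-convex subset of a Hadamard manifold has this property.

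The objective $\phi$ is differentiable and satisfies two conditions. First, for some $\mu\ge0$,

$$\phi(z)\ge\phi(x)+\langle\operatorname{grad}\phi(x),\operatorname{Exp}_x^{-1}(z)\rangle+\tfrac\mu2d(x,z)^2\qquad(x,z\in\mathcal X).\tag{2.1}$$

This is g-convexity when $\mu=0$ and strong g-convexity when $\mu>0$. Second, for some $M>0$,

$$\phi(\gamma_{xz}(s))\le\phi(x)+s\langle\operatorname{grad}\phi(x),\operatorname{Exp}_x^{-1}(z)\rangle+\tfrac12s^2M\qquad(x,z\in\mathcal X,\ s\in[0,1]).\tag{2.2}$$

By definition, the *curvature constant* $M_\phi$ is the least constant for which (2.2) holds. If the gradient is $\beta$-Lipschitz, then $(\phi\circ\gamma_{xz})'$ is $\beta\,d(x,z)^2$-Lipschitz, and integration gives (2.2) with $M=\beta\operatorname{diam}(\mathcal X)^2$.

## 3 Riemannian Frank-Wolfe

**Algorithm 1** (RFW [Weber and Sra, 2017]). Start from $x_0\in\mathcal X$. For $k=0,1,\dots$:

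1. Choose $z_k\in\mathcal X$ maximizing $\ell_k(z):=-\langle\operatorname{grad}\phi(x_k),\operatorname{Exp}_{x_k}^{-1}(z)\rangle$.
2. Choose $s_k\in[0,1]$ and set $x_{k+1}=\gamma_{x_kz_k}(s_k)$.

### 3.1 Convergence analysis

Fix a minimizer $x^*$ of (1.1) and write $\Delta_k=\phi(x_k)-\phi(x^*)$. Let $r\ge0$ be such that $\mathcal X$ contains the closed ball of radius $r$ about $x^*$. The choice $r=\mu=0$ is always available, so part (a) below needs neither strong g-convexity nor interiority.

**Theorem 3.1** (Rates). *Under the assumptions of Section 2, the following hold.*

*(a) If $s_k=\frac2{k+2}$ for all $k$, then $\Delta_n\le\frac{2M}{n+2}$ for all $n\ge1$.*

*(b) The step size $s_k=\frac{r\sqrt{\mu\Delta_k}}{\sqrt2\,M}$ lies in $[0,\frac14]$ and gives*

$$\Delta_{k+1}\le\Big(1-\frac{3r^2\mu}{4M}\Big)\Delta_k.$$

*Proof.* Put $b_k=r\sqrt{2\mu\Delta_k}$ and $\delta=d(x_k,x^*)$. If $\delta>0$, prolong the geodesic from $x_k$ to $x^*$ by length $r$. It stays in $\mathcal X$, so its endpoint $p$ satisfies $\operatorname{Exp}_{x_k}^{-1}(p)=(1+r/\delta)\operatorname{Exp}_{x_k}^{-1}(x^*)$. The choice of $z_k$, then (2.1), then the AM-GM inequality give

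$$\ell_k(z_k)\ \ge\ \Big(1+\frac r\delta\Big)\ell_k(x^*)\ \ge\ \Delta_k+r\Big(\frac{\Delta_k}\delta+\frac{\mu\delta}2\Big)\ \ge\ \Delta_k+b_k.$$

If $\delta=0$, then $\ell_k(z_k)\ge\ell_k(x_k)=0=\Delta_k+b_k$ as well. By (2.2), every $s_k\in[0,1]$ therefore gives

$$0\le\Delta_{k+1}\le(1-s_k)\Delta_k-s_kb_k+\tfrac12s_k^2M.\tag{3.1}$$

(a) Drop the term $-s_kb_k$ and multiply by $(k+1)(k+2)$:

$$(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+2M\,\frac{k+1}{k+2}.$$

Summing over $0\le k<n$ yields $n(n+1)\Delta_n\le2Mn\,\frac{n+1}{n+2}$, as claimed.

(b) Taking $s_k=1$ in (3.1) shows that $b_k\le M/2$. The stated step size equals $b_k/(2M)$, so it lies in $[0,\frac14]$. With this step, (3.1) gives

$$\Delta_{k+1}\le\Delta_k-\frac{3b_k^2}{8M}=\Big(1-\frac{3r^2\mu}{4M}\Big)\Delta_k.\qquad\square$$

### 3.2 Comparison with the original argument

Part (b) implies the factor $1-r^2\mu/(4M)$ stated by Weber and Sra. The extra factor of $3$ comes only from the final arithmetic.

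The step size is that of their Theorem 3.5, with $M$ outside the radical. Reading the denominator as $\sqrt{2M}$ would make the statement false. Indeed, replacing $\phi$ by $c\phi$ with $c\to0$ would then send the step to zero while leaving the asserted contraction factor unchanged.

Their proof of the linear rate relies on the bound

$$\ell_k(z_k)\ge r\,\|\operatorname{grad}\phi(x_k)\|.\tag{3.2}$$

This holds in Euclidean space, but a proof for Hadamard manifolds has to avoid it.

**Remark 3.2.** *Inequality (3.2) can fail in the hyperbolic plane.* Let $\mathcal X$ be the closed ball of radius $r>0$ about $x^*$, and let $x$ lie on its boundary. Let $\Lambda$ be the geodesic line through $x$ and $x^*$, with unit normal $\nu$ at $x$.

For $z\in\mathcal X\setminus\Lambda$, put $\rho=d(x,z)$, and let $\sigma\in(0,1)$ be the sine of the angle between $\gamma_{xz}$ and $\Lambda$. Strict convexity of $\sinh$ on $[0,\infty)$ and the hyperbolic law of sines give

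$$\sinh(\sigma\rho)<\sigma\sinh\rho=\sinh d(z,\Lambda)\le\sinh r.$$

Thus $|\langle\nu,\operatorname{Exp}_x^{-1}(z)\rangle|=\sigma\rho<r$. For $z\in\Lambda$ this inner product vanishes. By compactness, $\max_{z\in\mathcal X}\langle v,\operatorname{Exp}_x^{-1}(z)\rangle<r$ for all unit vectors $v$ close to $\pm\nu$.

Now rotate $\Lambda$ about $x^*$ by a small nonzero angle to obtain $\Lambda'$, and take $\phi=d(\cdot,\Lambda')^2+\varepsilon\,d(\cdot,x^*)^2$ with $\varepsilon>0$. This function is smooth, strongly g-convex and minimized at $x^*$. If first the angle and then $\varepsilon$ are chosen small, its normalized gradient at $x$ is arbitrarily close to $\pm\nu$. Hence (3.2) fails at $x_k=x$.

## 4 Specializing to positive definite matrices

Let $\mathcal M$ now be the manifold of Hermitian positive definite matrices with the affine-invariant metric, for which

$$\operatorname{Exp}_X^{-1}(Y)=X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}.$$

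The constraint set is an interval $\mathcal X=\{Z:L\preceq Z\preceq U\}$ with $0\prec L\preceq U$.

### 4.1 The log-linear oracle

Step 1 of Algorithm 1 takes the form

$$\max_{L\preceq Z\preceq U}\ \operatorname{tr}\big(S\log(XZX)\big),\tag{4.1}$$

with $S$ Hermitian and $X\succ0$. For $0<t<1$, consider the instance

$$X=I,\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad L=\begin{pmatrix}1&0\\0&1-t\end{pmatrix},\qquad U=L+tI.\tag{4.2}$$

Both the square root and the Cholesky factor of $U-L$ equal $\sqrt t\,I$. The formula in Theorem 4.1 of Weber and Sra [2017] therefore returns $Z^\circ=L+\frac t2(I+S)$.

Call a function of $t$ on an open interval *Liouvillian* if it lies in a field of meromorphic functions obtained from $\mathbb C(t)$ by finitely many adjunctions of algebraic elements, antiderivatives, and exponentials of antiderivatives. This is our meaning of "closed form." After passing to a subinterval, it covers every finite formula built from arithmetic, roots of polynomials, $\exp$, $\log$ and sign tests. In particular, it covers eigenvalues, spectral projections and Cholesky factors.

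We use the following published result.

**Rosenlicht's theorem** [Rosenlicht, 1969; see also Bronstein et al., 2008]. *Let $F$ be a differential field of characteristic zero, and let $y\ne0$ and $u$ lie in a Liouvillian extension of $F$ with the same constants. Suppose that $y'/y=u'$ and that $F(y,u)$ is algebraic over each of $F(y)$ and $F(u)$. Then $y$ and $u$ are algebraic over $F$.*

**Theorem 4.1** (No closed form). *For the instances (4.2), the matrix $Z^\circ$ is never a maximizer of (4.1). Moreover, on no open subinterval of $(0,1)$ is there a family of maximizers $Z(t)$ with Liouvillian entries.*

*Proof.* Write

$$Z=\begin{pmatrix}a+p_3&p_1-ip_2\\p_1+ip_2&a-p_3\end{pmatrix},\qquad q=p/a\in\mathbb R^3,\qquad w=|q|,\qquad h=t/2.$$

The eigenvalues of $Z$ are $a\pm|p|$. The objective equals $2q_1\operatorname{artanh}(w)/w$, read as $0$ at $w=0$. The constraints say that $|p-he_3|\le h-|a-1|$. Since $h<\frac12$, they imply

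$$|p-ahe_3|\le h-(1-h)|a-1|\le h-h|a-1|\le ah.$$

So $q$ lies in the ball $|q-he_3|\le h$, that is, $w^2\le tq_3$. Conversely, every point of this ball is feasible with $a=1$.

For fixed $w\in[0,t]$, the largest feasible $q_1$ is thus $\frac wt\sqrt{t^2-w^2}$. Consequently, an optimal $w$ maximizes $\sqrt{t^2-w^2}\operatorname{artanh}w$ on $[0,t]$. This function vanishes at the endpoints and is positive between them. Setting its derivative to zero shows that every maximizer satisfies $0<w<t$ and

$$t^2-w^2=w(1-w^2)\operatorname{artanh}w.\tag{4.3}$$

The matrix $Z^\circ$ has $w=t/\sqrt2$, for which (4.3) reads $\operatorname{artanh}w=w/(1-w^2)$. Comparing power series shows that the left side is strictly smaller. This proves the first claim.

Now suppose that $Z(t)$ is a Liouvillian family of maximizers. Then $w$ is Liouvillian, since $w^2=1-4\det Z/(\operatorname{tr}Z)^2$. Put

$$F=\mathbb C(t),\qquad y=\frac{1+w}{1-w},\qquad u=\frac{2(t^2-w^2)}{w(1-w^2)}.$$

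Equation (4.3) says that $u=\log y$, so $y'/y=u'$. We have $u\in F(w)=F(y)$, and the definition of $u$ is a nontrivial polynomial equation for $w$ over $F(u)$. By Rosenlicht's theorem, $y$ and $u$ are algebraic functions of $t$.

Hence $dy/y=du$ holds on a compact Riemann surface. As $du$ has no residues, $y$ has neither zeros nor poles, and is therefore constant. Then $w$ is constant, which contradicts (4.3) as $t$ varies. $\square$

### 4.2 Euclidean Frank-Wolfe

The Euclidean oracle does have a closed form, as Weber and Sra observe in their Theorem 4.6. With $P=(U-L)^{1/2}$, the interval is $\{L+PRP:0\preceq R\preceq I\}$. For Hermitian $G$, minimizing $\operatorname{tr}(GZ)$ thus amounts to minimizing $\operatorname{tr}(PGP\,R)$. The minimum is attained when $R$ is the spectral projection of $PGP$ for its negative eigenvalues.

Euclidean Frank-Wolfe (EFW) applies this oracle to the Hermitian Euclidean gradient $G_k=\nabla\phi(X_k)$ to obtain $Z_k$. It then sets $X_{k+1}=X_k+s_k(Z_k-X_k)$. Weber and Sra give an $O(1/\sqrt k)$ guarantee for EFW by treating $\phi$ as nonconvex. Using g-convexity gives a faster rate in function value.

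**Theorem 4.2** (Rate for EFW). *Let $U\preceq\kappa L$ with $\kappa\ge1$. Suppose that $\phi$ is differentiable and g-convex on $\mathcal X$, and that for some $M_E\ge0$,*

$$\phi(X+s(Z-X))\le\phi(X)+s\operatorname{tr}\big(\nabla\phi(X)(Z-X)\big)+\tfrac12s^2M_E$$

*for all $X,Z\in\mathcal X$ and $s\in[0,1]$. Then EFW with $X_0\in\mathcal X$ and $s_k=\frac{2\kappa}{k+2\kappa}$ satisfies*

$$\Delta_n\le\frac{2\kappa^2M_E}{n+1}+\frac{4\kappa^2\Delta_0}{n(n+1)}\qquad(n\ge1).$$

*Proof.* We claim that $X+\kappa^{-1}\operatorname{Exp}_X^{-1}(Y)\in\mathcal X$ for all $X,Y\in\mathcal X$. After a congruence by $X^{-1/2}$ we may assume that $X=I$, so that $\kappa^{-1}I\preceq L\preceq I\preceq U$. The claim then follows from

$$\kappa(L-I)\preceq I-L^{-1}\preceq I-Y^{-1}\preceq\log Y\preceq Y-I\preceq\kappa(U-I).$$

Apply the claim with $X=X_k$ and with $Y$ a minimizer $X^*$. The choice of $Z_k$ and g-convexity give

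$$\operatorname{tr}\big(G_k(Z_k-X_k)\big)\le\kappa^{-1}\operatorname{tr}\big(G_k\operatorname{Exp}_{X_k}^{-1}(X^*)\big)\le-\Delta_k/\kappa.$$

With $j=k+2\kappa$, it follows that $\Delta_{k+1}\le(1-2/j)\Delta_k+2\kappa^2M_E/j^2$. Hence

$$j(j-1)\Delta_{k+1}\le(j-1)(j-2)\Delta_k+2\kappa^2M_E.$$

Summing over $0\le k<n$ and using $\kappa\ge1$ gives $n(n+1)\Delta_n\le4\kappa^2\Delta_0+2\kappa^2M_En$. $\square$

The final recursion is the familiar one for multiplicatively inexact oracles [Lacoste-Julien et al., 2013] and for quasar-convex objectives [Martínez-Rubio, 2025]. The claim at the start of the proof is what makes it apply here.
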